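\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Xcal}{\mathcal X}
\newcommand{\Zcal}{\mathcal Z}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\hT}{\widehat T}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the PAC Bounds for Exogenous Contextual MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pla, Richard, Abeille and Perchet proved sample bounds for policy evaluation, best-value estimation and best-policy extraction in discounted MDPs with exogenous i.i.d.\ contexts. Their bounds do not depend on the number of contexts. We give short proofs of both of their theorems. When the dynamics are known, we run a one-line recursion twice and act greedily. This uses $O\bigl((1-\gamma)^{-3}\eps^{-2}\log(2|\Xcal|/\delta)\bigr)$ contexts, which also improves the logarithmic factors. The analysis has two lemmas. One bounds the Bellman residual of the output $v$ by a telescoping sum. The other applies the usual comparison principle to $v\pm cv^2$ and replaces the total-variance argument. The second lemma also yields a short analysis of policy extraction when the dynamics are unknown. We use only textbook dynamic programming and scalar concentration inequalities.
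\end{abstract}

\section{Introduction}

An approximate solution of an equation can be judged by its residual. Iterative refinement for linear systems is a familiar example: one solves roughly, recomputes the residual, and calls the same solver again. The second call has little distance to travel, so it adds little error. We apply this pattern to a Bellman equation that is accessible only through samples.

Our setting is a discounted MDP in which the agent sees a fresh random context before each action, as a seller with limited stock sees a customer before quoting a price. \citet{pla} count separately the samples drawn before and after a query is known. They prove two theorems, one for known and one for unknown dynamics. The delicate point is the dependence on the horizon $\beta=(1-\gamma)^{-1}$. A policy that is greedy for an accurate value estimate can lose $\beta$ times the estimation error. They avoid this loss by keeping every iterate below its own Bellman backup, which takes confidence corrections and two nested inductions. We show that it is enough to control the residual of the final output.

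\subsection{Related work.}

For tabular MDPs, the rate $\beta^3/\eps^2$ is due to \citet{azar13}, who use the Bellman equation for the variance of the return \citep{sobel}. \citet{sidford} obtain policies at this rate by monotone error halving. The proof of \citet{pla} adapts their scheme and is the only proof for the contextual model that we know. \citet{zurekA} give a sharp analysis of the tabular plug-in method, with a simplified error decomposition. Their leave-one-out argument uses independent rows of the empirical kernel, whereas here one context serves all states.

Our recursion is a form of recursive variance reduction \citep{sarah}, also related to speedy Q-learning \citep{azar11}. \citet{jin} use this technique inside the halving scheme. \citet{lee} combine it with Halpern's iteration and control the Bellman residual by an Azuma-type bound, with batch sizes adapted to the increments. \citet{zurekB} restart that method from reference solutions. Lemma~\ref{lem:pass} is an elementary instance of these ideas. Residual bounds for general stochastic fixed-point problems appear in \citet{mou} and \citet{diak}. The former have a variance-dependent leading term, but their general theorem needs at least of order $\beta^4$ samples.

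Squares of value functions are a standard way to bound accumulated variance, and \citet{pla} use them for unknown dynamics. The closest precedent we know for Lemma~\ref{lem:compare} is in \citet{chen}. They certify a policy through an explicit correction, built from a quadratic in an optimistic value estimate, that obeys a Bellman inequality. Our lemma needs no optimism, and its correction appears only in the proof.

\subsection{Contribution.}

We reprove Theorems~1 and~2 of \citet{pla} over their full parameter ranges, without using any of their lemmas.

For known dynamics (Theorem~\ref{thm:known}), two short lemmas replace their six lemmas, corollary and halving proposition. The algorithm has no halving schedule, empirical variance, confidence correction or monotone update. The analysis has no resolvent, no variance of the return, and no high-probability invariant to carry through the iterations. Appendix~\ref{app:known} is the whole proof.

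For unknown dynamics (Theorem~\ref{thm:unknown}), we keep their outline. It consists of an enlarged context for evaluation, a multilevel estimate that is uniform over a grid, an optimistic action choice, and Markov's inequality for the contexts where that choice fails. Within this outline, plain averages of plain multilevel differences \citep[Section~1.1]{giles} replace antithetic sampling and medians of means. Working on the grid itself removes the Lipschitz extension. A quadratic score and Lemma~\ref{lem:compare} replace the empirical Bernstein bounds and the second variance-propagation argument.

\section{Setting and objectives}

\subsection{The contextual model.}

\paragraph{Model.}
The state, context and action spaces $\Xcal,\Zcal,\Acal$ are finite. Write $S=|\Xcal|$ and $A=|\Acal|$. In state $x$, the agent observes an independent context $z\sim\mu$ and chooses $a$. It earns a known reward $r(x,a,z)\in[0,1]$ and moves to $X'\sim P(\cdot\mid x,a,z)$. The discount factor is $\gamma\in[0,1)$. We write $V^\pi(x,z)$ for the value of a stationary policy and $V^\star(x,z)$ for the optimal value. Their averages over $z\sim\mu$ are $\bar V^\pi(x)$ and $\bar V^\star(x)$.

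\paragraph{Bellman operators.}
As in \citet{pla}, we work with vectors $v\in\mathbb R^{\Xcal}$. Operations on vectors are coordinatewise, and $\|\cdot\|$ is the supremum norm. Put
\[
q_v(x,a,z)=r(x,a,z)+\gamma\sum_{x'}P(x'\mid x,a,z)v(x'),
\qquad
g_{x,v}(z)=\max_a q_v(x,a,z).
\]
Both are $\gamma$-Lipschitz in $v$. Let $Y^\pi_{x,v}=r(x,a,Z)+\gamma v(X')$, where $(Z,a,X')$ is one step of $\pi$ from $x$, with $Z\sim\mu$. Define
\[
(Tv)(x)=\E\, g_{x,v}(Z),\qquad
(T^\pi v)(x)=\E\, Y^\pi_{x,v},\qquad
\sigma_v(x)=\sqrt{\Var g_{x,v}(Z)}.
\]
The operators $T$ and $T^\pi$ are monotone $\gamma$-contractions with fixed points $\bar V^\star$ and $\bar V^\pi$. Moreover,
\begin{equation}\label{eq:lift}
V^\star(x,z)=g_{x,\bar V^\star}(z),\qquad
V^\pi(x,z)=q_{\bar V^\pi}(x,\pi(x,z),z),
\end{equation}
with an average over the action if $\pi$ is randomized. Let $F$ be either operator and $U$ its fixed point. Iterating $F$ gives the usual comparison principle: for a constant $c\ge0$,
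\begin{equation}\label{eq:comparison}
w\le Fw+c\ \Longrightarrow\ w\le U+\beta c,
\qquad
w\ge Fw-c\ \Longrightarrow\ w\ge U-\beta c.
\end{equation}

\subsection{Learning objectives}

An oracle call returns one sample from $\mu$, or from $P(\cdot\mid x,a,z)$ at a chosen triplet.

\begin{definition}[\citealp{pla}]\label{def:pac}
An algorithm has complexity $(n_{\rm learn},m_{\rm query})$ if it makes at most $n_{\rm learn}$ calls before seeing the query $(x,z)$ and at most $m_{\rm query}$ calls afterwards. Each task requires the following, at every fixed query, with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] \emph{Policy evaluation (PE):} the output is within $\eps$ of $V^\pi(x,z)$, for a given $\pi$.
\item[(ii)] \emph{Best-value estimation (BVE):} the output is within $\eps$ of $V^\star(x,z)$.
\item[(iii)] \emph{Best-policy extraction (BPE):} $V^{\hPi}(x,z)\ge V^\star(x,z)-\eps$.
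\end{enumerate}
\end{definition}

In BPE, the action at each pair is computed once, from the offline data and that pair's own samples, and is then stored. Fixing the samples of all pairs therefore fixes a deterministic stationary policy $\hPi$. The probability is over all these samples and the offline data.

Throughout, $\eps\in(0,1]$, $\delta\in(0,1)$, and
\[
\lambda=\frac{\eps}{8\beta^2}.
\]
The notation $\widetilde O$ hides logarithms of $S,A,\beta,1/\eps$ and $1/\delta$ only.

\section{Unknown Context Distribution, Known Dynamics}

\subsection{Method}

By \eqref{eq:comparison}, a residual $|v-Tv|$ of order $\eps/\beta$ would suffice for all three tasks. In general, $\beta^3/\eps^2$ samples cannot estimate even one backup this accurately. We aim instead for
\begin{equation}\label{eq:target}
|v-Tv|\le\lambda(\sigma_v^2+\beta).
\end{equation}
The variance term can be removed by a change of variable. For $\phi_\pm(t)=t\pm2\lambda t^2$ and any bounded random variable $Y$,
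\begin{equation}\label{eq:gap}
\E\,\phi_\pm(Y)=\phi_\pm(\E Y)\pm2\lambda\Var Y.
\end{equation}
This gap in Jensen's inequality absorbs the variance in \eqref{eq:target}, so that \eqref{eq:comparison} applies to $\phi_\pm(v)$.

\subsection{Algorithm}

Let $\hT_k$ be the empirical Bellman operator of a fresh batch of $m_k$ contexts: $(\hT_kv)(x)$ is the batch average of $g_{x,v}$. The same batch serves all states. Take
\[
L=\log\frac{8S}{\delta},\qquad
n=\left\lceil\frac{512\beta^3L}{\eps^2}\right\rceil,\qquad
m_0=n,\qquad
m_k=1+\left\lfloor\frac{n\gamma^k}{\beta}\right\rfloor\quad(k\ge1).
\]

\begin{algorithm}[H]
\caption{$\textsc{Pass}(u)$}
\begin{algorithmic}[1]
\State $v_0\gets u$, \ $v_1\gets\hT_0u$.
\For{$k=1,\dots,n$}
\State $v_{k+1}\gets v_k+\hT_kv_k-\hT_kv_{k-1}$.
\EndFor
\State \Return $v_{n+1}$.
\end{algorithmic}
\end{algorithm}

One pass uses $\sum_{k=0}^nm_k\le3n$ contexts. The offline phase computes
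\[
u=\textsc{Pass}(0),\qquad v=\textsc{Pass}(u),
\]
with independent samples. At a query, BVE returns $g_{x,v}(z)$. BPE returns an action $\hPi(x,z)$ maximizing $q_v(x,\cdot,z)$. Ties are always broken in a fixed order. PE is BVE in the one-action model whose rewards and transitions are those of $\pi$.

\subsection{Guarantees}

\begin{theorem}\label{thm:known}
Suppose that $P$ is known. The procedure above solves each of PE, BVE and BPE with
\[
(n_{\rm learn},m_{\rm query})
=\left(6\left\lceil\frac{512\beta^3}{\eps^2}\log\frac{8S}{\delta}\right\rceil,\ 0\right).
\]
With probability at least $1-\delta$, the error is at most $\gamma\eps$ at all pairs $(x,z)$ simultaneously, and $\|v-\bar V^\star\|\le\eps/2$ (with $\bar V^\pi$ in place of $\bar V^\star$ for PE).
\end{theorem}

\begin{proof}[Proof sketch]
Put $\rho=\sqrt{2L/n}$. The steps of a pass shrink by a factor $\gamma$ on every sample path. Its final residual is the sampling error of $\hT_0u$, plus at most $2\beta\rho$ times the length of the first step. That length is at most $1$ in the first pass, and hence $O(\beta\rho)$ in the second. So $|v-Tv|\le\rho\sigma_v+O(\beta^2\rho^2)$, which gives \eqref{eq:target}. Appendix~\ref{app:known} has the complete proof.
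\end{proof}

\section{Unknown Context Distribution and Unknown Dynamics}

\subsection{Query mechanisms}\label{sec:query}

The offline phase will supply a vector $v\in[0,\beta]^{\Xcal}$. At a query $(x,z)$, one transition call gives a copy of $Y_a=r(x,a,z)+\gamma v(X')\in[0,\beta]$, whose mean is $q_v(x,a,z)$.

\paragraph{Policy evaluation.}
Average $\lceil2\beta^2\eps^{-2}\log(4/\delta)\rceil$ copies of $Y_a$, with $a$ drawn from $\pi$ each time.

\paragraph{Best-value estimation.}
Average $\lceil2\beta^2\eps^{-2}\log(4A/\delta)\rceil$ copies for each action and return the largest average.

\paragraph{Best-policy extraction.}
Set
\[
f(t)=t+\frac\lambda2t^2,\qquad
L'=\log\frac{16SA}{\lambda\delta},\qquad
m=\left\lceil\frac{20L'}{\lambda^2\beta}\right\rceil
=\left\lceil\frac{1280\beta^3L'}{\eps^2}\right\rceil.
\]
For each action, let $\widehat f_a$ be the average of $m$ copies of $f(Y_a)$. Choose $\hPi(x,z)$ to maximize $\widehat f_a$.

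\subsection{Offline learning}\label{sec:offline}

\paragraph{Policy evaluation.}
We use the reduction of \citet{pla}. Enlarge the context $Z$ by drawing, for every $x$, an action $a_x$ from $\pi$ at $(x,Z)$ and a successor $X'_x\sim P(\cdot\mid x,a_x,Z)$. This costs $S+1$ calls. Consider the one-action model that pays $r(x,a_x,Z)$ and moves from $x$ to $X'_x$. Given the enlarged context, its dynamics are known. Run the two passes in this model with confidence $\delta/2$, and clip the output to $[0,\beta]$.

\paragraph{Best-value estimation and best-policy extraction.}
Let $\eta=\eps/(12\beta)$ and $\Gcal=(\eta\mathbb Z\cap[0,\beta])^{\Xcal}$. Let $N=2^J$, where $J\ge0$ is the least integer with
\begin{equation}\label{eq:N}
\frac{2^J}{J+1}\ge C_0\frac{\beta^2}{\eta^2}\log(2A)\log\frac{4S|\Gcal|}{\delta}
\end{equation}
and $C_0$ is a large universal constant. A level-$\ell$ sample consists of a context $Z$ and, for every $(x,a)$, independent successors $X^{x,a}_1,\dots,X^{x,a}_{2^\ell}$ drawn from $P(\cdot\mid x,a,Z)$. For given $x$ and $v$, put $G_{-1}=0$ and
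\[
G_j=\max_a\Bigl\{r(x,a,Z)+\gamma\,2^{-j}\sum_{i\le2^j}v(X_i^{x,a})\Bigr\},
\qquad 0\le j\le\ell.
\]
For each $\ell=0,\dots,J$, draw and store $N2^{-\ell}$ level-$\ell$ samples, all independent. Define
\[
(\hT v)(x)=\sum_{\ell=0}^J\bigl(\text{average of $G_\ell-G_{\ell-1}$ over the level-$\ell$ samples}\bigr).
\]
Start from $v=0$. While some $x$ has $(\hT v)(x)\ge v(x)+2\eta$ and $v(x)+\eta\le\beta$, raise $v(x)$ by $\eta$. This loop stays in $\Gcal$, draws no samples, and stops within $S\beta/\eta$ steps. Return $v$.

\subsection{Result and proof sketch}

\begin{theorem}\label{thm:unknown}
Suppose that $\mu$ and $P$ are accessible only by sampling. The procedures above solve the three tasks with
\[
\begin{array}{c|cc}
&n_{\rm learn}&m_{\rm query}\\ \hline
\mathrm{PE}&\widetilde O(S\beta^3/\eps^2)&\widetilde O(\beta^2/\eps^2)\\
\mathrm{BVE}&\widetilde O(S^2A\beta^4/\eps^2)&\widetilde O(A\beta^2/\eps^2)\\
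\mathrm{BPE}&\widetilde O(S^2A\beta^4/\eps^2)&\widetilde O(A\beta^3/\eps^2)
\end{array}
\]
No budget depends on $|\Zcal|$, and the PE budgets do not depend on $A$.
\end{theorem}

\begin{proof}[Proof sketch (BPE)]
The offline output satisfies $v\le Tv$ and is close to $\bar V^\star$. The convexity of $f$ adds to each score a variance bonus that covers its sampling error. The selection loss is therefore at most $\lambda$ times the variance of the chosen action, plus $O(\lambda\beta)$. Averaging over contexts gives a one-sided form of \eqref{eq:target} for $T^{\hPi}$, and the same change of variable applies. Appendix~\ref{app:unknown} has the complete proof.
\end{proof}

\section{Conclusion}

A Bellman residual of order $\lambda(\text{variance}+\beta)$ costs only $O(\lambda\beta^2)$ in value. This fact accounts for the cubic horizon dependence both offline, with known dynamics, and at query time, with unknown dynamics. We have not revisited the lower-bound propositions of \citet{pla}. Nor do we settle their question on the optimal offline cost of BVE and BPE with unknown dynamics.

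\appendix

\section{Proofs: \texorpdfstring{$\mu$}{mu} unknown, \texorpdfstring{$P$}{P} known}\label{app:known}

We use two classical inequalities \citep[see][]{mcd}. For any $t>0$, each holds with probability at least $1-2e^{-t}$.
\begin{itemize}
\item \emph{Bernstein.} The average of $m$ independent copies of $Y$, where $|Y|\le b$, is within $\sqrt{2t\Var(Y)/m}+2bt/m$ of $\E Y$.
\item \emph{Azuma--Hoeffding.} A sum of martingale differences has absolute value at most $(t\sum_ic_i^2/2)^{1/2}$, provided that, given the past, the $i$th difference lies in an interval of fixed length $c_i$.
\end{itemize}

\subsection{From the residual to the value}

\begin{lemma}[Quadratic comparison]\label{lem:compare}
Let $\|v\|\le2\beta$ and let $\pi$ be a stationary policy.
\begin{enumerate}
\item[\rm(i)] If $v(x)\le(T^\pi v)(x)+\lambda(\Var Y^\pi_{x,v}+\beta)$ for all $x$, then $v\le\bar V^\pi+\eps/2$.
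\item[\rm(ii)] If $v\ge Tv-\lambda(\sigma_v^2+\beta)$, then $v\ge\bar V^\star-\eps/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $\phi_\pm(t)=t\pm2\lambda t^2$ and $4\lambda\beta^2=\eps/2$. All arguments of $\phi_\pm$ below lie in $[-2\beta,2\beta]$, where $0\le\phi_\pm'\le2$. For $r\in[0,1]$, convexity gives $(r+\gamma t)^2=((1-\gamma)\beta r+\gamma t)^2\le\beta+\gamma t^2$. Hence
\begin{equation}\label{eq:commute}
\phi_+(r+\gamma t)\le r+\gamma\phi_+(t)+2\lambda\beta,
\qquad
\phi_-(r+\gamma t)\ge r+\gamma\phi_-(t)-2\lambda\beta.
\end{equation}

(i) Put $w=\phi_+(v)$ and $Y=Y^\pi_{x,v}$. The hypothesis, \eqref{eq:gap} and \eqref{eq:commute} give, in turn,
\[
w(x)\le\phi_+(\E Y)+2\lambda(\Var Y+\beta)
=\E\,\phi_+(Y)+2\lambda\beta
\le(T^\pi w)(x)+4\lambda\beta.
\]
By \eqref{eq:comparison}, $v\le w\le\bar V^\pi+\eps/2$.

(ii) Put $w=\phi_-(v)$ and $G=g_{x,v}(Z)$. Monotonicity and concavity of $\phi_-$, together with \eqref{eq:commute}, give $\phi_-(G)\ge\phi_-(q_v(x,a,Z))\ge q_w(x,a,Z)-2\lambda\beta$ for every $a$. Thus $\phi_-(G)\ge g_{x,w}(Z)-2\lambda\beta$, and
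\[
w(x)\ge\phi_-(\E G)-2\lambda(\Var G+\beta)
=\E\,\phi_-(G)-2\lambda\beta
\ge(Tw)(x)-4\lambda\beta.
\]
By \eqref{eq:comparison}, $v\ge w\ge\bar V^\star-\eps/2$.
\end{proof}

\subsection{One pass}

Put $\rho=\sqrt{2L/n}$, so that $1/n\le\rho\le\eps/(16\beta^{3/2})\le1$.

\begin{lemma}[Residual of a pass]\label{lem:pass}
Fix $u$ with $\|u\|\le\beta$. Let $v=\textsc{Pass}(u)$, and let $D=\|v_1-u\|$ be the length of the first step. Then $\|v-u\|\le\beta D$ always. With probability at least $1-\delta/2$,
\[
D\le\|u-Tu\|+2\beta\rho
\qquad\text{and}\qquad
|v-Tv|\le\rho\sigma_u+\beta\rho^2+2\beta\rho D.
\]
\end{lemma}

\begin{proof}
Every $\hT_k$ is a $\gamma$-contraction, so $\|v_{k+1}-v_k\|\le\gamma^kD$. Summing gives $\|v-u\|\le\beta D$. The differences $v_{k+1}-Tv_k$ telescope to
\[
v-Tv=(v_1-Tu)
+\sum_{k=1}^n\bigl[(\hT_k-T)v_k-(\hT_k-T)v_{k-1}\bigr]
+(Tv_n-Tv_{n+1}).
\]
We bound the three terms in order.

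Since $|g_{x,u}|\le\beta$, Bernstein's inequality gives $|v_1-Tu|\le\rho\sigma_u+\beta\rho^2\le2\beta\rho$ at all states, except with probability $2Se^{-L}=\delta/4$. This also proves the bound on $D$.

For the sum, condition on batch $0$, which fixes $D$, and reveal the other contexts one at a time. At a fixed state, each context of batch $k$ contributes a martingale difference in an interval of length $2\gamma^kD/m_k$. Since $\gamma^k/m_k\le\beta/n$, the squared lengths add up to
\[
4D^2\sum_{k=1}^n\frac{\gamma^{2k}}{m_k}\le\frac{4\beta^2D^2}{n}.
\]
By Azuma--Hoeffding, the sum has norm at most $\beta\rho D$, except with probability $\delta/4$.

The last term has norm at most $\gamma^nD\le\beta D/n\le\beta\rho D$, because $n\gamma^n\le\sum_{k\ge0}\gamma^k=\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

\begin{proof}
The first pass starts from $0$, so its first step has length at most $1$, and $\sigma_0\le1$. By Lemma~\ref{lem:pass}, its output always satisfies $\|u\|\le\beta$. We may therefore apply the lemma to the second pass, conditionally on the first. Both passes succeed with probability at least $1-\delta$. We work on this event.

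The first pass gives $\|u-Tu\|\le\rho+\beta\rho^2+2\beta\rho\le4\beta\rho$. In the second pass, then, $D\le6\beta\rho$ and $\|v-u\|\le6\beta^2\rho\le\beta$. Hence $\|v\|\le2\beta$. The triangle inequality for standard deviations gives $\sigma_u\le\sigma_v+6\beta^2\rho$. Substituting into the residual bound,
\[
|v-Tv|\le\rho\sigma_v+19\beta^2\rho^2
\le\lambda\sigma_v^2+\frac{\rho^2}{4\lambda}+19\beta^2\rho^2
\le\lambda\sigma_v^2+\frac{2\eps+19\eps^2}{256\beta}
\le\lambda(\sigma_v^2+\beta).
\]

The greedy policy satisfies $\E[Y^{\hPi}_{x,v}\mid Z]=g_{x,v}(Z)$. Thus $T^{\hPi}v=Tv$ and $\Var Y^{\hPi}_{x,v}\ge\sigma_v(x)^2$. Both parts of Lemma~\ref{lem:compare} apply, and
\[
\bar V^\star-\eps/2\le v\le\bar V^{\hPi}+\eps/2\le\bar V^\star+\eps/2.
\]
By \eqref{eq:lift}, at every pair $(x,z)$,
\[
|g_{x,v}(z)-V^\star(x,z)|\le\gamma\eps/2,
\qquad
V^{\hPi}(x,z)\ge g_{x,v}(z)-\gamma\eps/2\ge V^\star(x,z)-\gamma\eps.
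\]
This proves BVE and BPE, and PE is the one-action case. The two passes use at most $6n$ contexts.
\end{proof}

\paragraph{Remark.}
The appendix of \citet{pla} also provides a nonnegative subsolution within $\eps$ of $\bar V^\star$. Here $\underline v=\max\{0,\phi_+(v)-\eps/2\}$ is one. The display in the proof of Lemma~\ref{lem:compare}(i) gives $\underline v\le T\underline v$, and $\underline v\ge v-\eps/2\ge\bar V^\star-\eps$.

\section{Proofs: \texorpdfstring{$\mu$}{mu} and \texorpdfstring{$P$}{P} unknown}\label{app:unknown}

This appendix proves Theorem~\ref{thm:unknown}. The query budgets are those fixed in Section~\ref{sec:query}.

\subsection{Policy Evaluation}

The Bellman operator of the enlarged one-action model is $T^\pi$. By Theorem~\ref{thm:known}, $\|v-\bar V^\pi\|\le\eps/2$ with probability at least $1-\delta/2$, at a cost of $O(S\beta^3\eps^{-2}\log(16S/\delta))$ calls. Clipping does not increase this error. By Hoeffding's inequality, the query average is within $\eps/2$ of its mean with probability at least $1-\delta/2$. Now \eqref{eq:lift} gives the PE guarantee.\qed

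\subsection{Offline learning and Best Value Estimation}

Below, $C$ denotes universal constants. We use the norm $\|Y\|_{\psi_2}=\inf\{s>0:\E e^{Y^2/s^2}\le2\}$ and its basic properties \citep[Sections~2.5--2.6]{versh}. It satisfies $|\E Y|\le\|Y\|_{\psi_2}\le2\sup|Y|$ and $\PP(|Y|>t)\le2\exp(-t^2/\|Y\|_{\psi_2}^2)$. Also,
\[
\Bigl\|\sum_i(Y_i-\E Y_i)\Bigr\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2,
\qquad
\Bigl\|\max_{i\le A}|Y_i|\Bigr\|_{\psi_2}^2\le\log_2(2A)\max_{i\le A}\|Y_i\|_{\psi_2}^2.
\]
The first inequality requires independence. The second follows from Jensen's inequality and the bound $\E\max_ie^{Y_i^2/s^2}\le2A$ at $s=\max_i\|Y_i\|_{\psi_2}$.

\begin{lemma}[Offline estimate]\label{lem:offline}
The multilevel procedure of Section~\ref{sec:offline} makes $\widetilde O(S^2A\beta^4/\eps^2)$ calls. With probability at least $1-\delta/2$, its output satisfies $v\le Tv$ and $\|v-\bar V^\star\|\le\eps/4$.
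\end{lemma}

\begin{proof}
The procedure draws at most $2N$ contexts and $SAN(J+1)$ transitions. Since $\log|\Gcal|\le S\log(1+\beta/\eta)$, the choice \eqref{eq:N} gives $N=\widetilde O(S\beta^4/\eps^2)$ and the stated cost.

Fix $x$ and $v\in\Gcal$. Given $Z$, the error of each empirical action value in $G_\ell$ has $\psi_2$-norm at most $C\beta2^{-\ell/2}$. The same bound then holds unconditionally. Taking the maximum over actions,
\[
\|G_\ell-g_{x,v}(Z)\|_{\psi_2}\le K2^{-\ell/2},
\qquad K=C\beta\sqrt{\log(2A)}.
\]
Hence $\|G_\ell-G_{\ell-1}\|_{\psi_2}\le3K2^{-\ell/2}$, where for $\ell=0$ we use $|G_0|\le\beta$. The mean of $(\hT v)(x)$ telescopes to $\E G_J$, which is within $K/\sqrt N$ of $(Tv)(x)$. By independence of the samples,
\[
\|(\hT v)(x)-(Tv)(x)\|_{\psi_2}^2
\le\frac{CK^2}{N}+C\sum_{\ell=0}^J\frac{K^22^{-\ell}}{N2^{-\ell}}
\le\frac{CK^2(J+1)}{N}.
\]
By \eqref{eq:N} and a union bound, with probability at least $1-\delta/2$ we have $\|\hT v-Tv\|\le\eta$ for all $v\in\Gcal$.

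On this event, $(\hT v)(x)\ge v(x)+2\eta$ implies $v(x)+\eta\le(Tv)(x)\le\beta$. So the cap $\beta$ never blocks a step, and by monotonicity of $T$ every step preserves $v\le Tv$. When the loop stops, $Tv\le v+3\eta$. Now \eqref{eq:comparison} gives $0\le\bar V^\star-v\le3\beta\eta=\eps/4$.
\end{proof}

At a BVE query, Hoeffding's inequality puts all $A$ averages within $\eps/2$ of their means, with probability at least $1-\delta/2$. By Lemma~\ref{lem:offline} and \eqref{eq:lift}, the total error is at most $3\eps/4$ with probability at least $1-\delta$.\qed

\subsection{Best Policy Extraction}

Fix the query $(x_0,z_0)$ and condition on an offline output $v$ satisfying Lemma~\ref{lem:offline}. Define the selection loss
\[
\Delta(x,z)=g_{x,v}(z)-q_v(x,\hPi(x,z),z)\in[0,\beta].
\]

\paragraph{One pair.}
At a pair $(x,z)$, let $q_a$ and $s_a^2$ be the mean and variance of $Y_a$. On $[0,\beta]$ we have $0\le f\le2\beta$ and $1\le f'\le2$. Thus $f(Y_a)$ has mean $f(q_a)+\lambda s_a^2/2$ and variance at most $4s_a^2$. By Bernstein's inequality, except with probability $2Ae^{-L'}$, every action satisfies
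\[
\Bigl|\widehat f_a-f(q_a)-\frac\lambda2s_a^2\Bigr|
\le2s_a\sqrt{\frac{2L'}m}+\frac{4\beta L'}m
\le\frac\lambda2s_a^2+\frac{5L'}{\lambda m}
\le\frac\lambda2s_a^2+\frac{\lambda\beta}4.
\]
Call the pair \emph{good} in this case, and \emph{bad} otherwise. At a good pair, let $b=\hPi(x,z)$ and let $a$ maximize $q_a$. Then
\[
f(q_a)-\lambda\beta/4\le\widehat f_a\le\widehat f_b\le f(q_b)+\lambda s_b^2+\lambda\beta/4.
\]
Since $f'\ge1$, it follows that
\begin{equation}\label{eq:local}
\Delta(x,z)\le\lambda(s_b^2+\beta/2)\le2\lambda\beta^2=\eps/4.
\end{equation}

\paragraph{The whole policy.}
Let
\[
B=\mathbf 1\{(x_0,z_0)\text{ is bad}\}+\sum_x\mu\{z:(x,z)\text{ is bad}\}.
\]
Then $\E B\le4SAe^{-L'}=\lambda\delta/4$. By Markov's inequality, $B\le\lambda/2$ with probability at least $1-\delta/2$. Fix query samples for which this holds. The pair $(x_0,z_0)$ is then good, and at every state the bad contexts contribute at most $\lambda\beta/2$ to $\E\,\Delta(x,Z)$.

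Average \eqref{eq:local} over $Z$ and use $\E\Var(Y\mid Z)\le\Var Y$. At every state,
\[
v(x)\le(Tv)(x)=(T^{\hPi}v)(x)+\E\,\Delta(x,Z)
\le(T^{\hPi}v)(x)+\lambda\bigl(\Var Y^{\hPi}_{x,v}+\beta\bigr).
\]
Lemma~\ref{lem:compare}(i) gives $\bar V^{\hPi}\ge v-\eps/2$. Finally, by \eqref{eq:lift}, Lemma~\ref{lem:offline} and \eqref{eq:local},
\[
V^{\hPi}(x_0,z_0)\ge g_{x_0,v}(z_0)-\Delta(x_0,z_0)-\frac\eps2
\ge V^\star(x_0,z_0)-\frac\eps4-\frac\eps4-\frac\eps2.
\]
The offline and query failure probabilities add up to at most $\delta$. This completes the proof of Theorem~\ref{thm:unknown}.\qed

\end{document}
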